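# ON THE CP-RANK AND THE BARRIER PARAMETER OF COMPLETELY POSITIVE CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal C\subseteq\mathbb R^n$ be a closed cone with nonempty interior, and let $\mathcal K_{\mathcal C}$ be the convex cone generated by the matrices $uu^T$, $u\in\mathcal C$. We study the largest cp-rank in $\mathcal K_{\mathcal C}$ and the optimal parameter of a self-concordant barrier for it. When $\mathcal C$ is given by one indefinite quadratic inequality, these numbers are $n$ and $n+1$. We show that a second quadratic inequality can raise both to order $n^2$, the order of $\dim\mathcal K_{\mathcal C}$. For the cone over two ellipsoids whose boundaries cross transversally, the largest cp-rank has exact order $(\rho+1)n$, where $\rho$ is the least rank in the pencil of the two Hessians, and the barrier parameter is at least as large. Both numbers have order $n^2$ for every proper cone bounded by a hypersurface of degree at least three that is nonsingular over $\mathbb C$, for every $p$-cone with $1<p<\infty$ and $p\ne2$, and for every irreducible symmetric cone of rank at least three. The lower bounds on the barrier parameter also hold for the copositive cone and for all conic lifts.

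**Key words.** Completely positive cones, Copositive cones, cp-rank, Self-concordant barrier, Two-trust-region problem.

**AMS subject classifications.** 15B48, 52A20, 90C20, 90C51.

## 1. Introduction.

With a closed, possibly nonconvex, cone $\mathcal C\subseteq\mathbb R^n$ one associates its *completely positive cone*
$$\mathcal K_{\mathcal C}:=\Big\{\sum_{i=1}^k u_iu_i^T: k\ge1,\ u_i\in\mathcal C\Big\}\tag{1.1}$$
in the space $\mathcal S^n$ of real symmetric matrices, and the dual *copositive cone*
$$\mathcal E_{\mathcal C}:=\{Q\in\mathcal S^n: u^TQu\ge0\ \text{for all }u\in\mathcal C\}.\tag{1.2}$$
By the work of Burer [7] and its extensions [13], large classes of nonconvex quadratic problems are linear programs over such cones. Gowda and Sznajder [15] therefore asked whether $\mathcal K_{\mathcal C}$ shares the structure that makes the positive semidefinite cone $\mathcal S^n_+$ so useful. They proved that $\mathcal K_{\mathcal C}$ is neither self-dual nor homogeneous when $\mathcal C$ is proper and $n>1$.

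This leaves open how much is lost. Although $\mathcal S^n_+$ has dimension $n(n+1)/2$, each of its elements is a sum of $n$ matrices $uu^T$, and it has a self-concordant barrier with parameter $n$. For $\mathcal C$ with nonempty interior, we consider the corresponding numbers:

- $\kappa_{\mathcal C}$, the largest *cp-rank*, is the least $k$ that suffices in (1.1) for all elements of $\mathcal K_{\mathcal C}$.
- $\vartheta_{\mathcal C}$ is the optimal barrier parameter of $\mathcal K_{\mathcal C}$. The standard iteration bound for interior-point methods is proportional to the square root of the parameter [22].

Non-homogeneity alone does not make these numbers large. For the second-order cone, the rank-one decomposition theorem of Sturm and Zhang [28] gives $\kappa_{\mathcal C}=n$ and $\vartheta_{\mathcal C}\le n+1$. For the nonnegative orthant, by contrast, $\kappa_{\mathcal C}\sim n^2/2$ [5], and $\mathcal K_{\mathcal C}$ has a chain with a face of every dimension [24]. Related quadratic behavior occurs for Baire-typical convex bodies, which touch their minimal ellipsoids in quadratically many points [16].

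The first case beyond one quadratic inequality is the intersection of two ellipsoids, the feasible set of the two-trust-region problem. This problem is solvable in polynomial time [2], and its conic relaxations have received much attention [8], [9]. We know of no earlier superlinear lower bound on $\kappa_{\mathcal C}$ or $\vartheta_{\mathcal C}$ for it. Results showing that certain cones $\mathcal K_{\mathcal C}$ have no semidefinite lift [3], [25] address a different question and do not give such bounds.

Our main results are as follows. Here and below, "of order" means up to absolute constant factors.

- For two ellipsoids with Hessians $M_1,M_2$ whose boundaries cross transversally at some point, $\kappa_{\mathcal C}$ is of order $(\rho+1)n$, where $\rho=\min_\mu\operatorname{rank}(M_2-\mu M_1)$. For a generic such pair, both $\kappa_{\mathcal C}$ and $\vartheta_{\mathcal C}$ are of order $n^2$ (Theorem 4.2).
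- Both numbers are of order $n^2$ for every proper cone bounded by a hypersurface of degree at least three that is nonsingular over $\mathbb C$. The same holds for the $p$-cones, uniformly in $p\in(1,\infty)\setminus\{2\}$ (Theorem 5.4).
- For symmetric cones $\mathcal C$, one has $\kappa_{\mathcal C}=o(n^2)$ if and only if a single second-order factor carries all but $o(n)$ of the dimension (Theorem 6.1).

Thus the linear bounds for the second-order cone are lost under arbitrarily small deformations, and they are also lost for a problem that remains polynomially solvable. Whenever $\vartheta_{\mathcal C}$ has order $n^2$, no barrier improves on the general-purpose barriers of [14], [19] by more than a constant factor. We have not tried to optimize constants.

Section 2 contains three lemmas. Section 3 gives elementary bounds, including an upper bound on $\kappa_{\mathcal C}$ in terms of orbits of automorphisms. Sections 4, 5, and 6 treat two quadratic inequalities, curved boundaries, and symmetric cones. Section 7 concerns $\mathcal E_{\mathcal C}$ and lifts.

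## 2. Preliminaries.

A *cone* is a set closed under nonnegative scaling. A *proper* cone is closed, convex, and pointed, and has nonempty interior. A *section* of a cone is its intersection with a linear subspace. The second-order cone in $\mathbb R^m$ is denoted by $L^m$, with $L^1=\mathbb R_+$. The *cone over* a compact set $G\subset\mathbb R^d$ is
$$\{t(1,x):t\ge0,\ x\in G\}\subset\mathbb R^n,\qquad n=d+1.$$
We identify polynomials of degree at most two on $\mathbb R^d$ with quadratic forms on $\mathbb R^n$. We use standard facts on dimension, selection, and generic smoothness for semialgebraic sets [4].

The cone $\mathcal K_{\mathcal C}$ is closed and pointed, its extreme vectors are the nonzero matrices $uu^T$ with $u\in\mathcal C$, and it is proper when $\mathcal C$ has nonempty interior [15, Proposition 3.1]. The definition of $\kappa_{\mathcal C}$ makes sense for every closed cone.

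For a proper cone $K$, let $\vartheta(K)$ be the infimum of all $\nu$ for which $K$ has a $\nu$-logarithmically homogeneous self-concordant barrier $F$. Thus $\vartheta_{\mathcal C}=\vartheta(\mathcal K_{\mathcal C})$. For $x\in\operatorname{int}K$, the vector $x^*:=-F'(x)$ satisfies
$$x^*\in K^*,\qquad \langle x^*,x\rangle=\nu,\qquad \langle x^*,h\rangle x-h\in K\quad(h\in K);\tag{2.1}$$
see [23, Section 1]. Moreover, $\vartheta(K)=\vartheta(K^*)$ [22] and $\vartheta(K)\le\dim K$ [14], [19]. If $K$ is homogeneous, then $\vartheta(K)$ is its rank [17].

### 2.1. Some basic lemmas.

For a closed pointed convex cone $K$, let $\ell(K)$ be the largest number of nonzero faces in a strictly increasing chain. We say that $K$ has *almost biorthogonal systems of size $r$* if, for every $\varepsilon>0$, there are $x_1,\dots,x_r\in K$ and $\phi_1,\dots,\phi_r\in K^*$ with $|\langle\phi_i,x_j\rangle-\delta_{ij}|<\varepsilon$ for all $i,j$. Part (i) of the first lemma is from [20].

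**Lemma 2.1.** *Let $K$ be a closed pointed convex cone.*

(i) *Every element of $K$ is a sum of at most $\ell(K)$ extreme vectors.*

(ii) *$K$ has almost biorthogonal systems of size $\ell(K)$.*

(iii) *If $K$ is proper and has almost biorthogonal systems of size $r$, then $\vartheta(K)\ge r$.*

*Proof.* (i) From a nonzero point, subtract the largest possible multiple of an extreme vector of its minimal face. The remainder lies in a smaller face, and we repeat.

(ii) We use induction on $r=\ell(K)$. Let $K'$ be a proper face with $\ell(K')=r-1$, and take a system for $K'$. Since $K'=K\cap\operatorname{span}K'$, the set $K^*+(K')^\perp$ is dense in $(K')^*$. Hence we may assume $\phi_1,\dots,\phi_{r-1}\in K^*$. Choose $\phi_r\in K^*$ vanishing on $K'$ and $x_r\in K$ with $\langle\phi_r,x_r\rangle=1$. Then replace this pair by $\phi_r/t$ and $tx_r$, with $t>0$ small.

(iii) Let $e\in\operatorname{int}K$ and $x=\sum x_j+\delta e$ with $\delta>0$. By (2.1),
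$$\nu\ge\sum_j\langle x^*,x_j\rangle\ge\sum_j\frac{\langle\phi_j,x_j\rangle}{\langle\phi_j,x\rangle}.$$
Let $\delta\to0$ and then $\varepsilon\to0$. $\square$

**Lemma 2.2.** *Let $\mathcal C'=\{u\in\mathcal C:u^TQu=0\}$, where $Q\in\mathcal E_{\mathcal C}$. Then $\mathcal K_{\mathcal C'}$ is a face of $\mathcal K_{\mathcal C}$, and $\kappa_{\mathcal C'}\le\kappa_{\mathcal C}$. This applies in particular to every section $\mathcal C'$ of $\mathcal C$.*

*Proof.* We have $\mathcal K_{\mathcal C'}=\mathcal K_{\mathcal C}\cap Q^\perp$, and every decomposition of an element of this face uses only vectors in $\mathcal C'$. For a section, let $Q$ be positive semidefinite with the given subspace as kernel. $\square$

**Lemma 2.3.** *Let $\mathcal C_j\subseteq\mathbb R^n$ be closed cones with $\kappa_{\mathcal C_j}\le k$, and let $\Phi_j:\mathbb R^n\to\mathbb R^N$ be homogeneous quadratic maps. Let $\Sigma$ be the set of all subsequential limits of sequences $\Phi_j(u_j)$ with $u_j\in\mathcal C_j$. Suppose that some linear form is positive on $\Sigma\setminus\{0\}$. If each of $z_1,\dots,z_s$ is the limit of a full such sequence, then $z_1+\dots+z_s$ is a sum of $k$ elements of $\Sigma$.*

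*Proof.* Since $\Phi_j(u)$ is linear in $uu^T$, there are $v_{j1},\dots,v_{jk}\in\mathcal C_j$ with $\sum_l\Phi_j(v_{jl})\to\sum_i z_i$. If the summands were unbounded, division by the largest norm would produce elements of $\Sigma$, not all zero, with sum zero. This is impossible. So the summands are bounded, and we pass to a convergent subsequence. $\square$

## 3. Some elementary bounds.

Part (ii) of the next result is a quantitative form of the self-duality theorem [15, Theorem 5.1]. For the orthant, a chain of faces as long as the one used in (iv) was found in [24].

**Proposition 3.1.** *Let $\mathcal C\subseteq\mathbb R^n$ be a closed cone with nonempty interior.*

(i) *$n\le\kappa_{\mathcal C}\le\ell(\mathcal K_{\mathcal C})\le\vartheta_{\mathcal C}\le n(n+1)/2$.*

(ii) *If $\mathcal C\cup-\mathcal C=\mathbb R^n$, then $\vartheta_{\mathcal C}=n$. Otherwise $\vartheta_{\mathcal C}\ge n+1$.*

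(iii) *If $\mathcal C\cup-\mathcal C=\{u:u^TQu\ge0\}$ with $Q$ indefinite, then $\kappa_{\mathcal C}=n$ and $\vartheta_{\mathcal C}=n+1$.*

(iv) *If $\mathcal C$ is proper and polyhedral, then $\vartheta_{\mathcal C}=n(n+1)/2$.*

*Proof.* (i) The cone $\mathcal K_{\mathcal C}$ contains matrices of rank $n$. The other inequalities follow from Lemma 2.1 and $\vartheta(K)\le\dim K$.

(ii) In the first case $\mathcal K_{\mathcal C}=\mathcal S^n_+$. In the second, choose subspaces $V_2\subset\dots\subset V_n$ with $\dim V_j=j$, such that $V_2$ contains an interior point of $\mathcal C$ and a point outside $\mathcal C\cup-\mathcal C$. The faces $\mathcal K_{\mathcal C\cap V_j}$ increase strictly. The first is three-dimensional, and its base is the convex hull of a proper closed subset of an ellipse. It therefore has a two-dimensional face. Hence $\ell(\mathcal K_{\mathcal C})\ge n+1$.

(iii) By [28], $\mathcal K_{\mathcal C}=\{X\succeq0:\langle Q,X\rangle\ge0\}$, and cp-rank equals rank in this cone. The barrier $-\log\det X-\log\langle Q,X\rangle$ has parameter $n+1$.

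(iv) Take faces $F_0\subset\dots\subset F_n$ of $\mathcal C$ with $\dim F_k=k$. For each $k\ge1$, take faces $F'_1\subset\dots\subset F'_k=F_k$ with $\dim F'_i=i$ and $F'_1\not\subset F_{k-1}$. The sets $F_{k-1}\cup F_i'$ increase strictly. Each is the zero set in $F_k$ of a product of two linear forms that are nonnegative on $F_k$. By Lemma 2.2, $\ell(\mathcal K_{\mathcal C})\ge1+2+\dots+n$. $\square$

For proper $\mathcal C$ and $n>1$, the interior of $\mathcal K_{\mathcal C}$ splits into uncountably many orbits [15, Corollary 6.4]. The usual slice argument shows that the number of parameters describing the orbits of a compact group bounds the cp-rank.

**Proposition 3.2.** *Let a compact group $\Gamma$ of orthogonal transformations of a Euclidean space $V$ preserve a closed pointed convex cone $K$. If some orbit in $V$ has codimension $\gamma$, then $\ell(K)\le\gamma$.*

*In particular, if $\mathcal C$ is invariant under the orthogonal group of a subspace of codimension $k$ in $\mathbb R^n$, then $\kappa_{\mathcal C}\le(k+1)n$.*

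*Proof.* We use induction on $\dim V$. Orthogonal projection onto an invariant subspace does not increase the codimension of an orbit, so we may assume $V=\operatorname{span}K\ne\{0\}$. Every proper face lies in $K\cap u^\perp$ for some nonzero $u\in K^*$.

Let $N$ be the normal space to the orbit $\Gamma u$ at $u$, and let $\Gamma_u$ be the stabilizer of $u$. A point that minimizes $\langle u,\cdot\rangle$ on its orbit lies in $N$. Consequently $K\cap u^\perp\subseteq N\cap u^\perp$, and every orbit meets $N$. Take $x\in N$ whose orbit has codimension $\gamma$. Since
$$\dim\Gamma x\le\dim\Gamma u+\dim\Gamma_ux,$$
the orbit $\Gamma_ux$ has codimension at most $\gamma$ in $N$. Its projection to $N\cap u^\perp$ is an orbit of codimension at most $\gamma-1$. By induction, $\ell(K\cap u^\perp)\le\gamma-1$.

For the last assertion, $O(n-k)$ acts on $\mathcal S^n$ by congruence with finite generic stabilizers. So we may take $\gamma=\binom{n+1}2-\binom{n-k}2\le(k+1)n$. $\square$

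## 4. Two quadratic inequalities.

We shall construct a nonnegative quadratic function whose zeros trace an algebraic curve of high degree. The function has two blocks of variables, coming from two different determinantal descriptions of one plane curve. We use two known theorems.

**(HV)** If a real polynomial $H(\xi,\zeta)$ of degree $D$ has no zero with $\operatorname{Im}\xi>0$ and $\operatorname{Im}\zeta>0$, then $H=\pm\det(\xi A'+\zeta B'+J')$ for some $A',B'\in\mathcal S^D_+$ and $J'\in\mathcal S^D$. This is the Helton–Vinnikov theorem [18], in the form given in [6].

**(BK)** Let $H_0,H_1$ be coprime complex ternary forms of the same degree. If $H_0+tH_1$ is reducible for infinitely many $t$, then $H_i=\Psi_i(g_0,g_1)$, where $g_0,g_1$ are forms of a common degree and $\Psi_0,\Psi_1$ are coprime binary forms of a common degree at least two. This is the Bertini–Krull theorem [27, Chapter 3]. In that case $g_0$ and $g_1$ vanish at every common zero of $H_0$ and $H_1$, so every such zero is a singular point of $H_0$.

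**Proposition 4.1.** *Let $r,s\ge1$. There are positive semidefinite quadratic forms $A,B$ on $\mathbb R^{2r+2s+2}$, with $A+B$ positive definite and $\operatorname{rank}B=2r+1$, that have the following property. Put*
$$\mathcal D=\{(x_0,y,\sigma,\tau): x_0,\sigma,\tau\ge0,\ \ x_0\sigma\ge A(y),\ \ x_0\tau\ge B(y)\}.$$
*Then some positive combination of matrices $zz^T$, with $z$ of the form $(1,y,A(y),B(y))$, is not a sum of fewer than $rs/2$ matrices $uu^T$ with $u\in\mathcal D$.*

*Proof.* Let $a=r+s$. Let $J\in\mathcal S^a$ be the tridiagonal matrix with diagonal entries $2$ and adjacent entries $-1$; it is positive definite. Let $E$ be the orthogonal projection onto the last $r$ coordinates. Take $b=\varepsilon e_1$, where $\varepsilon>0$ and $b^TJ^{-1}b<1$. Define
$$N=\xi I+\zeta E+J,\qquad F=\xi\zeta-1+b^TN^{-1}b,\qquad H=F\det N.$$
Let $\Delta_j$ be the trailing principal minor of $N$ of order $a-j$, with $\Delta_a=1$ and $\Delta_{a+1}=0$. The recurrence $\Delta_{j-1}=N_{jj}\Delta_j-\Delta_{j+1}$ gives
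$$N^{-1}e_1=(\Delta_1,\dots,\Delta_a)^T/\Delta_0,\qquad H=(\xi\zeta-1)\Delta_0+\varepsilon^2\Delta_1.\tag{4.1}$$

*Step 1: $H$ is irreducible for a suitable $\varepsilon$.* Homogenize with a variable $\lambda$, obtaining
$$H_0=(\xi\zeta-\lambda^2)\Delta_0^{\rm hom},\qquad H_1=\lambda^3\Delta_1^{\rm hom}.$$
These forms are coprime. Indeed, the recurrence shows that $\Delta_0$ and $\Delta_1$ are coprime, $\Delta_1(1,1)>0$, and $\lambda$ does not divide $H_0$. Both forms vanish at $(\lambda,\xi,\zeta)=(0,1,0)$, where $\partial H_0/\partial\zeta=1$. By (BK), $H$ is irreducible over $\mathbb C$ for all but finitely many $\varepsilon$. Fix such an $\varepsilon$.

*Step 2: a definite representation of $H$.* Suppose $\operatorname{Im}\xi,\operatorname{Im}\zeta>0$. Then $N$ is invertible, and $x=-N^{-1}b$ satisfies
$$1-b^TN^{-1}b=\big(1+2\operatorname{Re}b^Tx+x^*Jx\big)+\xi\,x^*x+\zeta\,x^*Ex=:\alpha+\beta\xi+\gamma\zeta,$$
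with $\alpha>0$ and $\beta,\gamma\ge0$. The equation $F=0$ would give $(\xi-\gamma)(\zeta-\beta)=\alpha+\beta\gamma>0$. This is impossible for two numbers in the open upper half-plane, so (HV) applies.

The leading homogeneous part of $H$ is $\xi^{s+1}\zeta(\xi+\zeta)^r$. It follows that
$$H=\det N',\qquad N'=\xi A'+\zeta B'+J'\in\mathcal S^{a+2},$$
with $A',B'\succeq0$ and $A'+B'\succ0$. Diagonalizing $A'$ and $B'$ simultaneously by a congruence shows that $\operatorname{rank}B'=r+1$.

*Step 3: an arc of the curve.* For fixed $\zeta>0$, the function $F(\cdot,\zeta)$ is convex on $[0,\infty)$, is negative at $0$, and tends to infinity. So it has a unique positive root $\xi(\zeta)$. Put $x_\zeta=-N^{-1}b$, evaluated at $(\xi(\zeta),\zeta)$. At that point,
$$\partial F/\partial\xi=\zeta-|x_\zeta|^2>0.\tag{4.2}$$
In particular, $\xi(\zeta)$ is continuous. On the connected region $\{\zeta>0,\ \xi>\xi(\zeta)\}$ we have $H>0$. This region contains $(t,t)$ for large $t$, where $N'\succ0$. Hence $N'\succeq0$ on the arc $\xi=\xi(\zeta)$.

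We claim that the matrices $x_\zeta x_\zeta^T$ span a space of dimension at least $rs$. Use the variables $\xi$ and $\eta=\xi+\zeta$. For $1\le i\le s<j\le a$, the product $\Delta_i\Delta_j$ has leading monomial $\xi^{s-i}\eta^{r+a-j}$. These $rs$ products are therefore linearly independent. Their degrees in $\xi$ are less than $s$, while $H$ has degree $s+2$ in $\xi$. Since $H$ is irreducible, no nontrivial combination of them vanishes on the arc. The claim follows from (4.1).

*Step 4: a nonnegative function.* For $y=(x,w)\in\mathbb R^a\times\mathbb R^{a+2}$, put
$$A(y)=|x|^2+w^TA'w,\qquad B(y)=x^TEx+w^TB'w,$$
$$p(y)=A(y)B(y)+1+2b^Tx+x^TJx+w^TJ'w.$$
Then $A+B$ is positive definite and $\operatorname{rank}B=2r+1$.

If $A(y)>0$, take $\zeta=A(y)$ and $\xi=\xi(\zeta)$. Then $A(y)B(y)=\xi A(y)+\zeta B(y)-\xi\zeta$. Completing the square and using $F=0$, we obtain
$$p(y)=(x-x_\zeta)^TN(x-x_\zeta)+w^TN'w.\tag{4.3}$$
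By continuity, $p\ge0$ everywhere. At a zero of $p$, either $x=x_\zeta$ for some $\zeta$, or $A(y)=0$ and so $x=0$.

Conversely, every $x_\zeta$ occurs in a zero of $p$. On the arc, (4.2) gives $\operatorname{tr}(A'\operatorname{adj}N')=\partial H/\partial\xi>0$. Thus $\ker N'$ contains a vector $w_\zeta$ with $w_\zeta^TA'w_\zeta>0$. Scale it so that this value equals $\zeta-|x_\zeta|^2$. Then $y_\zeta=(x_\zeta,w_\zeta)$ satisfies $A(y_\zeta)=\zeta$, and $p(y_\zeta)=0$ by (4.3).

*Step 5: counting terms.* Consider the quadratic form
$$P=\sigma\tau+x_0^2+2x_0b^Tx+x^TJx+w^TJ'w.$$
It is nonnegative on $\mathcal D$: we have $P\ge p(y)$ when $x_0=1$, and $y=0$ when $x_0=0$. The $x$-component of each zero of $P$ in $\mathcal D$ is a multiple of some $x_\zeta$. The vectors $z_\zeta=(1,y_\zeta,A(y_\zeta),B(y_\zeta))$ are zeros of $P$.

Suppose every positive combination of the $z_\zeta z_\zeta^T$ is a sum of $k$ matrices $uu^T$ with $u\in\mathcal D$. Each such $u$ is a zero of $P$. Taking $x$-blocks, we see that every positive combination of the $x_\zeta x_\zeta^T$ is a nonnegative combination of $k$ of them. The former combinations fill a set of dimension at least $rs$. The latter form a semialgebraic set of dimension at most $2k$. Hence $k\ge rs/2$. $\square$

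We now find this configuration, in the limit, inside an arbitrary pair of crossing ellipsoids.

**Theorem 4.2.** *Let $q_1,q_2$ be quadratic polynomials on $\mathbb R^d$ with positive definite Hessians $M_1,M_2$. Suppose they have a common zero at which their gradients are linearly independent. Let $\mathcal C\subset\mathbb R^n$, $n=d+1$, be the cone over $\{q_1\le0,\ q_2\le0\}$, and put $\rho=\min_{\mu\in\mathbb R}\operatorname{rank}(M_2-\mu M_1)$. Then*
$$\max\Big\{n,\ \tfrac12\Big\lfloor\frac\rho{16}\Big\rfloor\Big\lfloor\frac d{16}\Big\rfloor\Big\}\le\kappa_{\mathcal C}\le(\rho+3)n.$$
*In particular, $\kappa_{\mathcal C}$ is of order $(\rho+1)n$. If $M_1^{-1}M_2$ has distinct eigenvalues, then $\kappa_{\mathcal C}$ and $\vartheta_{\mathcal C}$ are both of order $n^2$.*

*Proof.* We may assume $q_1=|x|^2-1$. For a minimizing $\mu$, the polynomial $q_2-\mu q_1$ depends on at most $\rho+1$ linear forms. Hence Proposition 3.2 applies with $k\le\rho+2$ and gives the upper bound.

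The cone $\mathcal C$ has nonempty interior, so $\kappa_{\mathcal C}\ge n$. This settles the lower bound for $\rho<64$. Assume $\rho\ge64$, and apply Proposition 4.1 with $r=\lfloor\rho/16\rfloor$ and $s=\lfloor d/16\rfloor$. Choose the coordinates $y$ so that
$$A(y)+B(y)=|y|^2,\qquad B(y)=\sum_{i=1}^{2r+1}b_iy_i^2.$$

*Choice of a member of the pencil.* Let $\mu$ be a median eigenvalue of $M_1^{-1}M_2$. Put $R=\pm(q_2-\mu q_1)$, and let $x^TSx$ be its quadratic part. Choose the sign so that $S$ has at least as many positive as negative eigenvalues. The number $n_+$ of positive eigenvalues then satisfies $\rho/2\le n_+\le d/2$. The form $x^TSx$ vanishes on a subspace $U$ of dimension $d-n_+\ge d/2$.

*Choice of sections.* By transversality, there are points $x_j$ tending to the given common zero with $R(x_j)=0$ and $\delta_j:=(1-|x_j|^2)^{1/2}>0$. Write the projection of $-\nabla R(x_j)$ onto $x_j^\perp$ as $\alpha_j\nu_j$, with $|\nu_j|=1$ and $\alpha_j>0$. Then $\delta_j\to0$, while $\alpha_j$ has a positive limit. Put
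$$T_j=\{x_j,\nu_j,S\nu_j\}^\perp.$$

The compression of $S$ to $T_j$ has at least $\rho/2-3\ge2r+1$ positive eigenvalues. Choose orthonormal eigenvectors $u_1,\dots,u_{2r+1}$ for positive eigenvalues. Since $d/2-3-(2r+1)\ge2r+2s+3$, there are orthonormal vectors $v_0,\dots,v_{2r+2s+2}$ in $U\cap T_j$ orthogonal to all the $u_i$. They are also $S$-orthogonal to the $u_i$.

For $1\le i\le2r+1$, replace $v_i$ by $\cos\omega_i\,v_i+\sin\omega_i\,u_i$. For suitable angles and some $\theta_j>0$, the vector $z=z_0v_0+\sum_{i\ge1} y_iv_i$ then satisfies $z^TSz=\theta_jB(y)$. On the affine space of points $x_j+t\nu_j+z$, the equations $q_1=q_2=0$ become
$$t^2+z_0^2+|y|^2=\delta_j^2,\qquad t(\alpha_j-\beta_jt)=\theta_jB(y),\tag{4.4}$$
where $\beta_j=\nu_j^TS\nu_j$ is bounded. Let $\mathcal C_j$ be the cone over the solution set of (4.4). Lemma 2.2, applied to $-q_1-q_2$ and then to a section, gives $\kappa_{\mathcal C_j}\le\kappa_{\mathcal C}$.

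*Passage to the limit.* For numbers $\varepsilon_j>0$, introduce the affine functions
$$Y=\frac y{\varepsilon_j},\qquad \tau=\frac{\alpha_jt}{\theta_j\varepsilon_j^2},\qquad \sigma=\frac{2\delta_j(\delta_j-z_0)}{\varepsilon_j^2}-\tau.$$
On the set (4.4), we have
$$\sigma+\tau=|Y|^2+\frac{t^2+(\delta_j-z_0)^2}{\varepsilon_j^2},\qquad \tau=(1+o(1))B(Y).\tag{4.5}$$
The term $o(1)$ tends to zero uniformly as $j\to\infty$, because $|t|\le\delta_j$. In particular, $0\le\tau\le(1+o(1))(\sigma+\tau)$. Hence every limit $(x_0,y,\sigma,\tau)$ of nonnegative multiples of the vectors $(1,Y,\sigma,\tau)$ satisfies
$$x_0,\sigma,\tau\ge0,\qquad x_0\tau=B(y),\qquad x_0(\sigma+\tau)\ge|y|^2.$$
It therefore belongs to $\mathcal D$.

For fixed $j$ and $Y$, and small $\varepsilon_j$, the system (4.4) has a solution with $t$ and $\delta_j-z_0$ of size $O(\varepsilon_j^2)$. Choose $\varepsilon_j$ to decrease fast enough. Then (4.5) shows that each of the finitely many vectors $(1,Y,A(Y),B(Y))$ supplied by Proposition 4.1 is the limit of a full sequence.

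Apply Lemma 2.3, with $\Phi_j$ the homogenization of $(1,Y,\sigma,\tau)(1,Y,\sigma,\tau)^T$ and with the trace as the positive linear form. The matrix in Proposition 4.1 is then a sum of $\kappa_{\mathcal C}$ matrices $uu^T$ with $u\in\mathcal D$. Thus $\kappa_{\mathcal C}\ge rs/2$.

If the eigenvalues are distinct, then $\rho=d-1$, and the last assertion follows from Proposition 3.1(i). $\square$

**Corollary 4.3.** *For $\mathcal C=L^{m_1}\times L^{m_2}$, the number $\kappa_{\mathcal C}$ is of order $m_1m_2$.*

*Proof.* Let $m_1\ge m_2$. Proposition 3.2 gives $\kappa_{\mathcal C}\le(m_2+2)n$. If $m_2<8$, use $\kappa_{\mathcal C}\ge n$. Otherwise take $r=\lfloor m_2/8\rfloor$ and $s=\lfloor m_1/8\rfloor$. The cone $\mathcal D$ is isomorphic to a section of $L^{2r+2s+4}\times L^{2r+3}$, and hence to a section of $\mathcal C$. $\square$

**Remark 4.4.** When $\rho=o(n)$, Theorem 4.2 determines the order of $\kappa_{\mathcal C}$ but gives only a lower bound on $\vartheta_{\mathcal C}$. We do not know whether $\vartheta_{\mathcal C}=O((\rho+1)n)$.

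## 5. Curved boundaries.

In this section, $\mathcal C$ is the cone over a convex body $G\subset\mathbb R^{n-1}$, and $m=n-2\ge1$. Call a boundary point of $G$ *round* if, in some affine coordinates $(y,t)\in\mathbb R^m\times\mathbb R$ centered there, $G$ is locally given by
$$t\ge f(y)=|y|^2+\psi(y)+o(|y|^3),\tag{5.1}$$
where $\psi$ is a cubic form. Every boundary point of positive curvature near which $\partial G$ is of class $C^3$ is round.

We write $\psi(u,v,w)$ for the associated symmetric trilinear form and $\psi_u$ for the symmetric matrix of $\psi(u,\cdot,\cdot)$. A subspace $Z\subseteq\mathbb R^m$ with basis $w_1,\dots,w_k$ is called *free* if $\psi$ vanishes on $Z$ and the vectors $\psi_{w_a}w_b$, $a\le b$, are linearly independent. This does not depend on the basis.

The next proof uses a free subspace to make quadratic functions on $G$ imitate quartic forms. Rescaling near a point is also central in Scheiderer's work on semidefinite lifts [26]. Finite zero sets were used to bound Carathéodory numbers of moment cones in [11].

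**Proposition 5.1.** *If the cubic form at a round point of $G$ has a free subspace of dimension $k$, then $\kappa_{\mathcal C}\ge\binom k4$.*

*Proof.* Assume $k\ge4$. By (5.1), convexity, and compactness, there are $c_0,c_1>0$ such that $t\ge c_0|y|^2$ and $t-|y|^2\ge-c_1|y|^3$ on $G$. For $\varepsilon>0$, put $Y=y/\varepsilon$ and $T=t/\varepsilon^2$, and consider the quadratic function
$$Q_\varepsilon=T^2+(T-|Y|^2)/\varepsilon.$$
On $G$ we have $Q_\varepsilon\ge c_0^2|Y|^4-c_1|Y|^3$. So there is $c_2>0$, independent of $\varepsilon$, such that
$$Q_\varepsilon\ge|Y|^2\quad\text{on }G\cap\{|Y|\ge c_2\}.\tag{5.2}$$
On the graph $t=f(y)$, the function $Q_\varepsilon$ tends to $|Y|^4+\psi(Y)$ as $\varepsilon\to0$, uniformly for $|Y|\le c_2$. It is also increasing in $T\ge0$. Given $\delta>0$, we can therefore choose $\varepsilon=\varepsilon(\delta)$ so that
$$Q_\varepsilon\ge|Y|^4+\psi(Y)-\delta^5\quad\text{on }G\cap\{|Y|\le c_2\},\tag{5.3}$$
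and so that the two sides differ by at most $2\delta^5$ on the graph.

Identify the free subspace $Z$ isometrically with $\mathbb R^k$. For $W\in Z$, the vector $g(W)=\frac32\psi_WW$ lies in $Z^\perp$. It is the image of $WW^T$ under an injective linear map $\mathcal S^k\to Z^\perp$. The quartic
$$\varphi(W)=\sum_iW_i^2\Big(4W_i-\sum_lW_l\Big)^2$$
vanishes exactly at the multiples of the indicator vectors $\mathbf 1_I$ with $|I|=4$. For small $\theta>0$, the form $|W|^4-\theta\varphi(W)$ is the value at $WW^T$ of a positive definite quadratic form on $\mathcal S^k$. Hence it equals $g(W)^TR\,g(W)$ for some positive definite operator $R$ on $Z^\perp$.

Put $M=(\eta R)^{-1}$, with $0<\eta<1$. Write $Y=\delta W+\delta^2V$, where $W\in Z$ and $V\in Z^\perp$. Define the quadratic function
$$P_\delta=\delta^{-4}Q_{\varepsilon(\delta)}+V^TMV+(1-\eta)(16-8|W|^2).$$
Let $p_\delta(W,V)$ be the same expression with $Q_\varepsilon$ replaced by $|Y|^4+\psi(Y)$.

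Since $\psi$ vanishes on $Z$, there is a constant $c_3$ with
$$|\psi(Y)|\le c_3\delta^2|V||Y|^2\le\tfrac12|Y|^4+\tfrac12c_3^2\delta^4|V|^2.$$
Fix $\eta$ so small that $M\succeq(1+c_3^2/2)I$. Then $p_\delta\ge\frac12|W|^4+|V|^2-8|W|^2$. Together with (5.2) and (5.3), this gives
$$P_\delta\ge|W|^2+|V|^2-c_4\quad\text{on }G\tag{5.4}$$
for all small $\delta$, with $c_4$ independent of $\delta$.

As $\delta\to0$, the functions $p_\delta$ converge locally uniformly to
$$\begin{aligned}p_0&=|W|^4+2g(W)^TV+V^TMV+(1-\eta)(16-8|W|^2)\\&=\big|M^{1/2}V+M^{-1/2}g(W)\big|^2+(1-\eta)(|W|^2-4)^2+\eta\theta\varphi(W).\end{aligned}$$
The zeros of $p_0$ are the points with $W=\pm\mathbf 1_I$ and $V=-M^{-1}g(W)$. At these points, all products $W_aW_b$ are given by fixed linear functions of $V$. So there is a homogeneous quadratic map $\chi(V)$, with components indexed by the four-element sets $I$, such that $\chi_I(V)=\prod_{i\in I}W_i$ at every zero. It sends the zeros with $W=\pm\mathbf 1_I$ to the unit vector $e_I$.

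Apply Lemma 2.3 to the homogenizations of $(1,P_\delta,\chi(V))$, along a sequence $\delta\to0$. By (5.3) and (5.4), we have $\liminf\min_GP_\delta\ge0$. Thus every $(\alpha,\beta,v)\in\Sigma$ satisfies $\alpha,\beta\ge0$. By (5.4), it also satisfies $|v|\le c_5(\alpha+\beta)$ for a constant $c_5$. So $\alpha+\beta$ is positive on $\Sigma\setminus\{0\}$.

If $\beta=0<\alpha$, the corresponding points $(W,V)$ are bounded and accumulate only at zeros of $p_0$. Hence $(\alpha,\beta,v)=\alpha(1,0,e_I)$ for some $I$. Conversely, points on the graph give each $(1,0,e_I)$ as the limit of a full sequence. The vector $\sum_I(1,0,e_I)$ is therefore not a sum of fewer than $\binom k4$ elements of $\Sigma$. $\square$

Let $h(\psi)$ be the least codimension of a real subspace on which $\psi$ vanishes. This is the real version of the invariant of Davenport and Lewis [10]. The first step of the next proof is a tangent-space argument known from the theory of ranks of trilinear forms; compare [1]. For topological constructions of subspaces on which odd forms vanish, see [12].

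**Lemma 5.2.** *Let $k\ge1$.*

(i) *If $h(\psi)\ge4k^2$, then $\psi$ has a free subspace of dimension $k$.*

(ii) *If $m\ge k(k+3)/2$, then all cubic forms in an open dense set have such a subspace.*

*Proof.* (i) Let $T$ be the tangent space at a point $u$ of a top-dimensional smooth cell of $\{u:\operatorname{rank}\psi_u=i\}$. The derivative of a family of symmetric matrices of constant rank vanishes as a quadratic form on the kernel. Thus $\psi(w,v,v)=0$ for $w\in T$ and $v\in\ker\psi_u$. So $\psi$ vanishes on $T\cap\ker\psi_u$, and $\operatorname{codim}T\ge h(\psi)-i$. It follows that
$$X=\{u:\operatorname{rank}\psi_u\le2k^2\}$$
has codimension at least $2k^2$.

Call a list $w_1,\dots,w_j$ *good* if the vectors $\psi_{w_a}w_b$, $a\le b$, are independent and no nontrivial combination of the $w_a$ lies in $X$. The empty list is good. Given a good list with $j<k$, let $Z$ be its span, and let $U$ be the span of the vectors $\psi_{w_a}w_b$. If appending $w$ destroys goodness, then one of the following holds:

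(a) $w\in X+Z$;

(b) $\psi_zw\in U$ for some unit vector $z\in Z$;

(c) $w\in X'+Z$, where $X'=\{u\notin X:\psi_uu\in U\}$.

Case (c) arises by completing the square in a relation $\psi_ww+\psi_zw\in U$.

In (b), each $z$ imposes at least $2k^2-\dim U$ independent linear conditions. In (c), the map $u\mapsto\psi_uu$ modulo $U$ has differential of rank at least $2k^2-\dim U$ outside $X$. So the vectors $w$ that destroy goodness form a set of codimension at least
$$2k^2-\dim U-j\ \ge\ 2k^2-\binom k2-(k-1)\ \ge\ \frac{4k^2}3.$$

Now scan a list of $2k-1$ vectors. Keep a vector if the kept vectors still form a good list, and stop once $k$ have been kept. If fewer than $k$ are kept, then at least $k$ are rejected. Counting fiber dimensions for each pattern of rejections shows that these unsuccessful lists form a semialgebraic set of codimension at least $4k^3/3$ in $\mathbb R^{m(2k-1)}$.

The lists on whose span $\psi$ vanishes are the common zeros of $N=\binom{2k+1}3<4k^3/3$ cubic forms. By the Borsuk–Ulam theorem, this cone meets every subspace of dimension $N+1$ nontrivially. Its codimension is therefore at most $N$. So it contains a successful list, and the $k$ kept vectors span a free subspace.

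(ii) On $(\mathbb{RP}^{m-1})^k$, consider the equations $\psi(w_a,w_b,w_c)=0$ for $a\le b\le c$, and $w_a^Tw_b=0$ for $a<b$. They define a section of a sum of line bundles, with top Stiefel–Whitney class
$$\prod_{a\le b\le c}(t_a+t_b+t_c)\prod_{a<b}(t_a+t_b)\in\mathbb F_2[t_1,\dots,t_k]/(t_1^m,\dots,t_k^m).$$
Modulo two, every factor is nonzero, and each variable occurs in $\binom{k+1}2<m$ factors. So the class is nonzero, and every $\psi$ vanishes on some $k$-dimensional subspace $Z$.

Among the cubics vanishing on $Z$, freeness of $Z$ is a Zariski open condition. It holds for $\sum_{a\le b}V_{ab}W_aW_b$, where the $W_a$ are coordinates on $Z$ and the $V_{ab}$ are distinct coordinates on $Z^\perp$. Thus the cubics with a free $k$-dimensional subspace form a dense semialgebraic set, and such a set has dense interior. $\square$

Combining the last two results gives the following.

**Theorem 5.3.** *Suppose the convex body $G$ has a round point with cubic form $\psi$. Then*
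$$\vartheta_{\mathcal C}\ge\kappa_{\mathcal C}\ge\binom{\lfloor\sqrt{h(\psi)}/2\rfloor}4.$$
*For $\psi$ in an open dense set of cubic forms, $\vartheta_{\mathcal C}\ge\kappa_{\mathcal C}\ge(1/6-o(1))n^2$ as $n\to\infty$.*

We next show that $h(\psi)$ is large for two natural classes, with no genericity assumption. The propagation of contact used below is a classical technique of projective differential geometry; compare [21].

**Theorem 5.4.** *Let $\mathcal C\subset\mathbb R^n$, $n\ge3$, be a proper cone satisfying one of the following conditions:*

(i) *$\partial\mathcal C$ lies in the zero set of a real form $P$ of degree $D\ge3$ whose gradient has no zero in $\mathbb C^n\setminus\{0\}$;*

(ii) *$\mathcal C=\{(x_0,x):\|x\|_p\le x_0\}$, where $1<p<\infty$ and $p\ne2$.*

*Then*
$$\binom{\lfloor\sqrt{(n-3)/8}\rfloor}4\le\kappa_{\mathcal C}\le\vartheta_{\mathcal C}\le\frac{n(n+1)}2.$$
*In particular, both numbers are of order $n^2$.*

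*Proof.* It suffices to find a round point with $h(\psi)\ge(m-1)/2$. We use the following observation. A cubic that vanishes on a subspace of codimension $h$ can be written as $\sum_{i=1}^h l_iq_i$, with $l_i$ linear and $q_i$ quadratic. Its gradient vanishes at every complex common zero of these $2h$ forms.

(i) After a linear change of coordinates, $\mathcal C$ is the cone over a convex body $G$. Put $p(x)=P(1,x)$. Then $\partial G$ is an open subset of the smooth real hypersurface $p=0$. A point of $G$ farthest from the origin has positive curvature. So it has a semialgebraic neighborhood $\Omega$ in $\partial G$ consisting of round points.

Suppose that $2h(\psi)+1<m$ at every point of $\Omega$. Fix $x\in\Omega$ and use the coordinates (5.1). By the observation, there is a nonzero complex tangent vector $v$ with $v^Tv=0$ and $\nabla\psi(v)=0$. Expand the differential of $p$ along the line through $x$ in direction $v$:
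$$dp(x+sv)=\sum_{j\ge0}s^j\gamma_j.$$
Locally, $p$ is the product of $t-f(y)$ and a nonvanishing analytic function. Hence
$$dp(x+sv)=a(s)\,(dt-2s\,v^Tdy)+O(s^3),\qquad a(0)\ne0.$$
It follows that
$$\gamma_0,\gamma_1\text{ are independent},\qquad\gamma_0(v)=\gamma_1(v)=0,\qquad\gamma_2\in\operatorname{span}\{\gamma_0,\gamma_1\}.\tag{5.5}$$
These conditions on $(x,v)$ are semialgebraic and independent of the affine coordinates. After passing to a nonempty open subset of $\Omega$, we can therefore choose $v=v(x)$ of class $C^1$ satisfying (5.5).

The coefficient of $s^j$ in $p(x+sv(x))$ is $\gamma_{j-1}(v)/j$. Whenever it vanishes on $\Omega$, differentiation along a tangent vector $w$ gives
$$\gamma_j(w)=-\gamma_{j-1}(\partial_wv).\tag{5.6}$$
By (5.5), this holds for $j=1,2$.

Suppose $\gamma_{j-1}\in\operatorname{span}\{\gamma_0,\gamma_1\}$ throughout $\Omega$, so that (5.6) holds for $j$. If $\gamma_{j-1}=a_0\gamma_0+a_1\gamma_1$ at a point, then (5.6) gives $\gamma_j=a_0\gamma_1+a_1\gamma_2$ on $\ker\gamma_0$. So $\gamma_j$ also lies in that span. By induction, all $\gamma_j$ do. Consequently $p(x+sv)\equiv0$, and
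$$dp(x+sv)=\alpha(s)\gamma_0+\beta(s)\gamma_1$$
for polynomials $\alpha,\beta$ depending on $x$.

Fix $x$ and a tangent vector $w$ with $\gamma_1(w)\ne0$, and put $b=\gamma_2(w)/\gamma_1(w)$. The identity $dp(x+sv)(w+s\,\partial_wv)=0$ and (5.6) give $(1-bs)\beta=s\alpha$. Hence
$$(\alpha,\beta)=g(s)\,(1-bs,\ s)$$
for a polynomial $g$. A root $s_0$ of $g$ would give $\nabla P(1,x+s_0v)=0$ by Euler's identity. So $g$ is constant, and $dp(x+sv)$ has degree at most one in $s$. The same is true of $\partial_0P(1,x+sv)=-dp(x+sv)(x)$. But the coefficient of $s^{D-1}$ in $\nabla P(1,x+sv)$ is $\nabla P(0,v)$. Since $D\ge3$, this vector vanishes, a contradiction.

(ii) After scaling, $G=\{\sum|x_i|^p\le n-1\}$. The point $(1,\dots,1)$ is round, with
$$\psi(y)=\frac{p-2}3\sum_i y_i^3\quad\text{on the hyperplane }\sum_i y_i=0.$$
The gradient of $\sum y_i^3$ has no zero in $\mathbb C^{n-1}\setminus\{0\}$. By the observation, a subspace on which this form vanishes has codimension at least $(n-1)/2$ in $\mathbb R^{n-1}$. Thus $h(\psi)\ge(n-3)/2$. $\square$

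## 6. Symmetric cones.

Every symmetric cone is a product of irreducible ones. The irreducible factors of rank at most two are second-order cones, including $L^1$. By the classification, a factor of rank $q\ge3$ has dimension at most $3q^2$ and has $\mathcal S^q_+$ as a section.

**Theorem 6.1.** *Let $\mathcal C\subset\mathbb R^n$ be a symmetric cone. Let $n-k$ be the largest dimension of an irreducible factor of rank at most two, with $k=n$ if there is none. Then, for an absolute constant $c>0$,*
$$ck^2\le\kappa_{\mathcal C}\le(k+2)n.$$
*In particular, $\kappa_{\mathcal C}$ and $\vartheta_{\mathcal C}$ are of order $n^2$ when $\mathcal C$ is irreducible of rank at least three.*

*Proof.* The upper bound is trivial for $k=n$ and otherwise follows from Proposition 3.2.

List the dimensions of the second-order factors as $m_1\ge m_2\ge\cdots$. Call each pair $L^{m_{2i-1}}\times L^{m_{2i}}$ a *block* of weight $m_{2i}$. Call each factor of rank at least three a block whose weight is its dimension. The total weight is at least $k/2$. We claim that, for an absolute $c'>0$, a block of weight $\omega$ has two properties:

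(a) its largest cp-rank is at least $c'\omega^2$;

(b) on some section of it, there is a nonnegative quadratic form whose zeros form finitely many rays spanning dimension at least $c'\omega$.

For a pair of second-order cones, (a) follows from Corollary 4.3. For (b), take a diagonal matrix $D$ of order $\omega-1$ with distinct positive entries. On the section of points $((s,w),(t,Dw))$, use the form $st-w^TDw$. By the Cauchy–Schwarz inequality it is nonnegative. In the coordinates $(s,t,w)$, its zero rays are generated by $(1,0,0)$, $(0,1,0)$, and the vectors $(1,D_{ii},\pm e_i)$.

For a factor of rank $q\ge3$, consider the section of $\mathcal S^q_+$ given by $jX_{ii}=\sum_lX_{il}$ for all $i$. The zero rays of $(\operatorname{tr}X)^2-\operatorname{tr}X^2$ in it are generated by the matrices $\mathbf 1_I\mathbf 1_I^T$ with $|I|=j$. For $j=2$ these matrices are linearly independent, which gives (b). For $j=4$, the form $X_{ab}X_{cd}$, with distinct indices, is nonzero only on the ray with $I=\{a,b,c,d\}$. So the largest cp-rank is at least $\max\{1,\binom q4\}$, which gives (a).

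If one block has at least a third of the total weight, (a) and Lemma 2.2 finish the proof. Otherwise, split the blocks into groups $I_1$ and $I_2$, each with at least a third of the weight. Let $Q_i$ be the forms in (b), and let $l_i$ be a linear form positive on the nonzero points of the $i$th block. On the product of the sections in (b), consider the nonnegative form
$$\sum_iQ_i+\sum_{\substack{i<i'\\ \text{in the same group}}}l_il_{i'}+\Big(\sum_{i\in I_1}l_i-\sum_{i\in I_2}l_i\Big)^2.$$
Its zero rays are generated by the pairs $(u,v)$, where $u$ and $v$ are normalized zeros from single blocks in $I_1$ and $I_2$. The corresponding face of $\mathcal K_{\mathcal C}$ is polyhedral. The off-diagonal blocks $uv^T$ show that its dimension is at least $(c'k/6)^2$. A generic point of a pointed polyhedral cone needs as many generators as the dimension of the cone, and the lower bound follows. $\square$

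## 7. The copositive cone of $\mathcal C$.

The lower bounds on the barrier parameter cannot be avoided by dualizing or by adding variables.

**Theorem 7.1.** *Let $\mathcal C$ be a closed cone with nonempty interior.*

(i) *$\vartheta(\mathcal E_{\mathcal C})=\vartheta_{\mathcal C}$.*

(ii) *If $\mathcal K_{\mathcal C}$ or $\mathcal E_{\mathcal C}$ is the closure of a linear image of a section of a proper cone $\Lambda$, then $\vartheta(\Lambda)\ge\ell(\mathcal K_{\mathcal C})\ge\kappa_{\mathcal C}$. If $\Lambda$ is homogeneous, its rank is therefore at least $\kappa_{\mathcal C}$.*

*Proof.* Part (i) holds because the two cones are dual.

For (ii), Lemma 2.1(ii) gives almost biorthogonal systems of size $\ell(\mathcal K_{\mathcal C})$ for $\mathcal K_{\mathcal C}$. Exchanging vectors and functionals gives such systems for $\mathcal E_{\mathcal C}$. Write the lifted cone as $\overline{\pi(\Lambda\cap V)}$, with $\pi$ linear and $V$ a subspace, and take a system $x_j,\phi_i$ for it. Approximate each $x_j$ by $\pi(\tilde x_j)$ with $\tilde x_j\in\Lambda\cap V$. Since
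$$\pi^T\phi_i\in(\Lambda\cap V)^*=\overline{\Lambda^*+V^\perp},$$
the restriction of $\pi^T\phi_i$ to $V$ can be approximated by that of an element of $\Lambda^*$. Thus $\Lambda$ has almost biorthogonal systems of the same size, and Lemma 2.1(iii) applies. The last assertion follows from [17]. $\square$
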